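# Bayes regret of the one-armed regression bandit

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the one-armed bandit of Liang, Wang and Yi, whose unknown arm is a normal regression through the origin with a normal-gamma prior, and we allow $d$ covariates. We assume that the known arm has a positive mean, that the error variance has a finite prior mean, and that the covariate density is positive and spherically symmetric with a regular tail of Weibull exponent $\gamma$. We prove a lower bound on the Bayes regret over $N$ selections and show that it is asymptotically attained, including the constant. Its order is $(\log N)^{2-d/\gamma}$ if $d<\gamma$, $\log N\log\log N$ if $d=\gamma$, and $\log N$ if $d>\gamma$. For one centred normal covariate the order is therefore $(\log N)^{3/2}$. Thompson sampling has asymptotically twice the minimal regret, while the myopic strategy has regret at least of order $N(\log N)^{-d/\gamma}$.

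**Keywords** Bandit process · Bayes regret · Bayesian regression · Lower bound · Myopic strategy · Thompson sampling

## 1 Introduction

In a bandit process, a decision-maker chooses repeatedly among several arms whose reward distributions are not all known. Each choice earns a reward and also determines what is learned (Berry and Fristedt 1985). The cost of having to learn is measured by the Bayes regret, the expected shortfall in total reward relative to someone who knows the distributions. Without covariates, Lai (1987) showed for exponential families and smooth priors that the minimal Bayes regret over $N$ selections is asymptotic to a constant times $(\log N)^2$. Atsidakou et al. (2023) gave finite-time upper bounds of this order.

A covariate can make learning cheaper, because an arm that is poor on average may still be preferable for some subjects. Woodroofe (1979) considered one known arm and one arm with reward $X-\theta+\epsilon$. He proved that the myopic strategy is asymptotically optimal as the discount factor tends to one, and Sarkar (1991) extended this to exponential families. Their conditions ensure that the unknown arm is better for a proportion of subjects that is bounded away from zero.

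Goldenshluger and Zeevi (2009, 2013) obtained logarithmic minimax rates, using a margin condition and a similar lower bound on this proportion. Bastani et al. (2021) and Raghavan et al. (2023) showed that myopic strategies are rate optimal, or nearly so, when all arms are linear in sufficiently diverse covariates. Singhvi et al. (2026) computed exact Bayes regret for Gaussian bandits in a high-dimensional limit, where a limiting regret ratio of two also appears.

Liang et al. (2013) introduced the model studied here. The unknown arm pays $\beta X+\epsilon$, with unknown slope and error variance, and the known arm has constant mean $B$. They studied optimal strategies through index values and concluded, from a problem with two selections, that the myopic strategy need not be optimal. They did not determine how well an optimal strategy performs or how much the myopic strategy loses. The earlier results do not answer these questions. When $B>0$, the proportion of subjects for whom the unknown arm is better tends to zero with $\beta$, and the normal-gamma prior has positive density at $\beta=0$.

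In this paper we address both questions for $B>0$ and $d$ spherically symmetric covariates with Weibull-type tails, under a moment condition on the prior. First, we prove a lower bound for every strategy. With centred normal covariates its order is $(\log N)^{3/2}$ for $d=1$, $\log N\log\log N$ for $d=2$, and $\log N$ for $d\ge3$. To our knowledge, the first two orders are new for this kind of model. Second, we attain the bound, with its constant, by a strategy that does not use the covariate density. Third, we show that the myopic strategy has almost linear regret, so Woodroofe's conclusion fails here by a wide margin. Our proofs do not use the index results of Liang et al.

Section 2 sets out the model, Section 3 states the results, and Section 4 discusses their scope. The longer proofs are in the Appendix.

## 2 Notations and model formulation

The covariates $X_1,X_2,\ldots$ are independent copies of $X\in\mathbb R^d$. After seeing $X_n$, we select either the unknown arm ($A_n=1$) or the known arm ($A_n=0$). The unknown arm pays $Y_n=\beta^{\top}X_n+\sigma\epsilon_n$, where the $\epsilon_n$ are independent standard normal variables. The known arm has mean $B$ and gives no information about $(\beta,\sigma)$. Covariates, errors and parameters are mutually independent.

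Under the prior, $\sigma^{-2}$ is gamma with shape $\mu_0$ and rate $\nu_0$. Given $\sigma$, the slope $\beta$ is $N(m,\sigma^2M^{-1})$, where $M$ is positive definite. The model of Liang et al. is the case $d=1$. We assume the following throughout.

**(A1)** $B>0$ and $\mu_0>1$.

**(A2)** $X$ has density $g(|x|)$, where $g$ is positive and continuous on $[0,\infty)$ and continuously differentiable for large arguments. For some $c,\gamma>0$,
$$-g'(t)/g(t)\sim c\gamma t^{\gamma-1}\qquad(t\to\infty).$$

The condition $\mu_0>1$ means that $E\sigma^2<\infty$. The standard normal density satisfies (A2) with $\gamma=2$ and $c=1/2$. Since $M$ is arbitrary, a linear change of coordinates covers every centred nonsingular normal law. For $d=1$, the logistic and Laplace densities satisfy (A2) with $\gamma=1$.

Let $\mathcal F_n$ be the history before $X_n$ is seen, and put
$$k_n=\sum_{j<n}A_j,\qquad M_n=M+\sum_{j<n}A_jX_jX_j^{\top},\qquad m_n=M_n^{-1}\Big(Mm+\sum_{j<n}A_jX_jY_j\Big).$$
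Given $\mathcal F_n$, the precision $\sigma^{-2}$ is gamma with shape $\mu_0+k_n/2$. Given also $\sigma$, the slope is $N(m_n,\sigma^2M_n^{-1})$. Write $v_n=E(\sigma^2\mid\mathcal F_n)$.

The Bayes regret of a possibly randomized strategy $\tau$ is
$$R_N(\tau)=\sum_{n=1}^N E\big[(\beta^{\top}X_n-B)^+-A_n(\beta^{\top}X_n-B)\big].$$
Minimizing it is the same as maximizing the expected total reward. Let $R_N^*=\inf_\tau R_N(\tau)$.

The *myopic strategy* takes $A_n=1$ exactly when $m_n^{\top}X_n>B$. *Thompson sampling* (Thompson 1933) uses the same rule with $m_n$ replaced by a fresh draw from the posterior of $\beta$.

For a slope $b$, define
$$p(b)=P(b^{\top}X>B),\qquad \Psi(b)=E(b^{\top}X-B)^+,\qquad J(b)=E[XX^{\top};\,b^{\top}X>B].$$
Let $H$ be the Hessian of $\Psi$, and for $b\ne0$ let $\kappa(b)=\frac12\operatorname{tr}\{H(b)J(b)^{-1}\}$. Explicit formulas for $H$ and $J$ are given in (4). Our bound is
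$$\Lambda_N=E\big[\sigma^2\kappa(\beta)\log\{1+Np(\beta)\}\big],$$
which is defined for real $N>1$.

Finally, let $w(b)$ be the prior density of $\beta$ at $b$, multiplied by $E(\sigma^2\mid\beta=b)$. This function is bounded, continuous and integrable, and
$$w(0)=\frac{(\det M)^{1/2}}{(2\pi)^{d/2}}\,\frac{\Gamma(\mu_0+d/2-1)}{\Gamma(\mu_0)}\,\frac{\nu_0^{\mu_0}}{(\nu_0+m^{\top}Mm/2)^{\mu_0+d/2-1}}.$$

## 3 Main results

The first result limits what any strategy can achieve. Let $S_d=2\pi^{d/2}/\Gamma(d/2)$ be the area of the unit sphere, and put
$$C_0=\tfrac12\,d\,S_d\,w(0)\,B^{d-1}c^{d/\gamma}.$$

**Theorem 1** *Under (A1) and (A2), $R_N^*\ge(1-o(1))\Lambda_N$ as $N\to\infty$. The same bound holds for strategies that are told $\sigma$. Moreover,*
$$
\Lambda_N\sim
\begin{cases}
\dfrac{C_0\gamma^2}{(\gamma-d)(2\gamma-d)}\,(\log N)^{2-d/\gamma}, & d<\gamma,\\[2mm]
C_0\log N\,\log\log N, & d=\gamma,\\[1mm]
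E[\sigma^2\kappa(\beta)]\,\log N, & d>\gamma,
\end{cases}\tag{1}
$$
*and in each case the constant is positive and finite.*

The formula has a simple interpretation. Once $np(\beta)$ is large, a good strategy has $M_n$ close to $nJ(\beta)$ and loses about $\sigma^2\kappa(\beta)/n$ at time $n$. Summing from $n=1/p(\beta)$ to $N$ gives the logarithm in $\Lambda_N$. Near the origin, $\kappa(b)$ has order $|b|^{-\gamma}$, which is integrable only when $d>\gamma$. In the other two cases, small slopes account for most of the regret.

To attain the bound, set
$$K=\exp\{(\log\log N)^2\},\qquad T=\inf\{n:\ k_n\ge K,\ \ v_n\operatorname{tr}M_n^{-1}\le1/K\}.$$
Let $\tau_N$ use Thompson sampling before time $T$ and the myopic rule from time $T$ onward.

**Theorem 2** *Under (A1) and (A2),*
$$R_N^*\sim R_N(\tau_N)\sim\Lambda_N.$$
*The Bayes regret of Thompson sampling, used at all times, is asymptotic to $2\Lambda_N$.*

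Thus, to first order, nothing is lost by not knowing the variance. For standard normal covariates, Theorem 2 gives
$$
R_N^*\sim
\begin{cases}
\frac13\,w(0)\,(2\log N)^{3/2}, & d=1,\\
\pi B\,w(0)\log N\,\log\log N, & d=2,\\
E[\sigma^2\kappa(\beta)]\log N, & d\ge3.
\end{cases}
$$
With one covariate, the leading term is the same for every $B>0$. With more covariates the order is smaller, although there are more parameters to learn.

The initial phase of $\tau_N$ costs only $o(\log N)$, by Lemma 6 below. The next result shows that it cannot be omitted.

**Theorem 3** *Under (A1) and (A2), there is a constant $c_1>0$ such that the Bayes regret of the myopic strategy is at least $c_1N(\log N)^{-d/\gamma}$ for all large $N$.*

Every strategy has regret $O(N)$, so the myopic strategy is within a power of $\log N$ of the worst possible order. The same contrast holds under the geometric discounting used by Woodroofe and Sarkar.

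**Corollary 1** *Assume (A1) and (A2). Weight the regret at time $n$ by $\rho^{n-1}$ over an infinite horizon, and put $N=1/(1-\rho)$. As $\rho\uparrow1$, the minimal discounted regret is asymptotic to $\Lambda_N$. The discounted regret of the myopic strategy is at least a positive multiple of $N(\log N)^{-d/\gamma}$.*

*Proof* The expected regret at each time is nonnegative and bounded by a constant $C$. For every $n$, the discounted regret of $\tau$ therefore lies between $\rho^nR_n(\tau)$ and $R_n(\tau)+CN\rho^n$. Take $n=\lceil N/\log N\rceil$ for the lower bound, and take $n=\lceil N(\log N)^2\rceil$ with $\tau=\tau_n$ for the upper bound. In both cases $\Lambda_n\sim\Lambda_N$ by (1). For the myopic strategy, take $n=\lceil N\rceil$ and apply Theorem 3. □

## 4 Conclusion

Under (A1) and (A2), the order of the minimal Bayes regret is determined by comparing the number of covariates with their tail exponent. For one centred normal covariate, an optimal strategy loses an amount of order $(\log N)^{3/2}$, while the myopic strategy loses at least an amount of order $N/\sqrt{\log N}$. The suboptimality noted by Liang et al. is thus far from a small-sample effect.

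The results are asymptotic, and $K$ was chosen for convenience in the proofs. We have not proved an upper bound matching Theorem 3. Bounded or asymmetric covariates and the case $B\le0$ are not treated.

## Appendix: Proofs of results

Write
$$L=\log N,\qquad \bar x=L^{2/\gamma},\qquad \eta_N=B(c/L)^{1/\gamma},\qquad \ell(b)=1+|b|^{-\gamma}.$$
The letter $C$ denotes positive constants that depend only on the model and may change between occurrences. The symbol $\preceq$ is the usual order on symmetric matrices. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$. For each $a>0$, $K^a$ eventually exceeds every power of $L$, so $\exp(-K^a)$ is negligible.

We use two facts about $\sigma$. First, $\sigma^2$ has a finite moment of some order greater than one. Suppose that each moment of $U\ge0$ is bounded by a power of $L$. Then Hölder's inequality gives
$$E[(1+\sigma^2)U;\,G]\to0\qquad\text{whenever } P(G)\le L^C/K.\tag{2}$$
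Second, let $V$ be a standard gamma variable with shape $a=\mu_0+k_n/2-1\ge k_n/2$. Then
$$E[\sigma^2;\,\sigma^2>2v_n\mid\mathcal F_n]=v_nP(V<a/2)\le v_ne^{a/2}2^{-a}\le v_ne^{-k_n/11}.\tag{3}$$

We begin with the consequences of the tail condition.

**Lemma 1**

*(a) $H$ is bounded and continuous. As $b\to0$,*
$$\log p(b)\sim\log\|H(b)\|\sim-c(B/|b|)^\gamma,\qquad \kappa(b)\sim\frac{d\gamma c}{2B}\,(B/|b|)^\gamma.$$

*(b) At every $b\ne0$,*
$$p<\tfrac12,\qquad \ell/C\le\log(1/p)\le C\ell,\qquad \kappa\le C\ell,\qquad \|H\|\le C\ell^Cp,\qquad J\succeq\frac{p}{C\ell}\,I.$$

*(c) Fix $a>0$. Let $|b|\ge1/\bar x$ and $b'=(1+\varepsilon)b+y$, where $|\varepsilon|,|y|\le K^{-a}$. Then, uniformly, $H(b')=(1+o(1))H(b)$ and $J(b')=(1+o(1))J(b)$ as quadratic forms.*

*(d) The density $g_0$ of $|X|$ satisfies $ug_0(u)\le C(1+u^\gamma)P(|X|>u)$. Also $P(|X|>u)\le C\exp(-cu^\gamma/2)$.*

*Proof* Let $f$ be the density of the first coordinate $X^{(1)}$. It is positive and continuous. We first check that it satisfies the tail condition in (A2), which is immediate for $d=1$.

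For $d\ge2$, condition on $X^{(1)}=t$ and write $X=(t,ty)$. As $t\to\infty$, the density of $y$ is proportional to
$$\exp\{-(c+o(1))t^\gamma[(1+|y|^2)^{\gamma/2}-1]\},$$
with $o(1)$ uniform in $y$. Hence all positive moments of $|y|$ tend to zero. Differentiation under the integral gives
$$-f'(t)/f(t)\sim c\gamma t^{\gamma-1}E(1+|y|^2)^{\gamma/2-1}\sim c\gamma t^{\gamma-1}.$$

Put $t=B/|b|$, $\Pi=bb^{\top}/|b|^2$ and $F_j(t)=\int_t^\infty u^jf(u)\,du$. Spherical symmetry gives $p=F_0$ and
$$H=\frac{t^3f(t)}{B}\,\Pi+\frac{tF_1}{B}\,(I-\Pi),\qquad J=F_2\,\Pi+(F_2-tF_1)(I-\Pi).\tag{4}$$
To obtain the last coefficient, differentiate the invariant quantity $E[X^{(2)}(X^{(1)}-t)^+]$ along rotations of the first two coordinates. This yields $E[(X^{(2)})^2;X^{(1)}>t]=E[X^{(1)}(X^{(1)}-t)^+]$.

With $h=c\gamma t^\gamma$, l'Hôpital's rule shows that, as $t\to\infty$,
$$F_j\sim t^{j+1}f(t)/h,\qquad F_2-tF_1=\int_t^\infty F_1(u)\,du\sim t^3f(t)/h^2.$$
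In particular, each eigenvalue of $HJ^{-1}$ is asymptotic to $h/B$. The functions $f$, $F_j$ and $F_2-tF_1$ are positive and continuous on $[0,\infty)$, so (a) and (b) follow. The same rule applied to $g_0(u)=S_du^{d-1}g(u)$ gives (d).

For (c), let $t'=B/|b'|$. We have $t\le B\bar x$ and $t'/t=1+O(\bar xK^{-a})$. The logarithms of $f$, $F_j$ and $F_2-tF_1$ are uniformly continuous on compact sets and have derivatives $O(t^{\gamma-1})$ for large $t$. So the eigenvalues in (4) change by factors $1+o(1)$.

The angle between $b$ and $b'$ is $\varphi=O(K^{-a}/|b|)$, and the condition numbers of $H$ and $J$ are at most $\chi=C(\ell+|b|^2)$. A rotation through $\varphi$ changes these quadratic forms by a factor $(1+O(\varphi\sqrt\chi))^2=1+o(1)$. □

In particular, $p(b)$ and $\|H(b)\|$ are negligible for $|b|\le2/\bar x$. So is $E[1+|X|^2;|X|>\bar x]$.

**Lemma 2** *Formula (1) holds.*

*Proof* We have $\Lambda_N=\int w\kappa\log(1+Np)\,db$. If $d>\gamma$, then $w\kappa$ is integrable, and dominated convergence gives the result.

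Suppose that $d\le\gamma$. The region $|b|>1$ contributes $O(L)$. On $|b|\le\eta_N/2$ we have $p\le N^{-2^\gamma+o(1)}$, so $\kappa Np\to0$ uniformly and this region contributes $o(1)$.

On the remaining region put $b=\eta_Nu$. By Lemma 1,
$$\frac{\kappa(b)}{L}\to\frac{d\gamma}{2B}|u|^{-\gamma},\qquad \frac{\log(1+Np(b))}{L}\to(1-|u|^{-\gamma})^+,$$
and the product of these two ratios is at most $C|u|^{-\gamma}$. If $d<\gamma$, dominated convergence gives
$$\Lambda_N\sim w(0)\,\eta_N^dL^2\,\frac{d\gamma S_d}{2B}\int_1^\infty s^{d-1-\gamma}(1-s^{-\gamma})\,ds.$$
The integral equals $\gamma/\{(\gamma-d)(2\gamma-d)\}$, which proves the first case.

If $d=\gamma$, then for each fixed $s>0$,
$$\int_{s\eta_N\le|b|\le1}w\kappa\,db\sim C_0\log L.$$
On this region, $\log(1+Np)$ lies between $(1-s^{-\gamma}-o(1))L$ and $L$. Take $s=1/2$ for the upper bound and let $s\to\infty$ for the lower bound. □

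The next lemma relates the regret of one selection to the posterior covariance.

**Lemma 3**

*(a) If $Z$ is $N(b,\Sigma)$ with $\operatorname{tr}\Sigma\le2/K$, then, uniformly in $b$ and $\Sigma$,*
$$E\Psi(Z)-\Psi(b)=\big(\tfrac12+o(1)\big)E\operatorname{tr}\{H(Z)\Sigma\}+O(N^{-2}).$$

*(b) Given $\mathcal F_n$, the expected regret of a Thompson selection at time $n$ is*
$$r_n=E[\sigma^2\operatorname{tr}\{H(\beta)M_n^{-1}\}\mid\mathcal F_n].$$

*Proof* (a) With $y=Z-b$, the left side equals $E\int_0^1(1-u)\,y^{\top}H(b+uy)y\,du$. Since $H$ is bounded, the event $|y|>K^{-1/4}$ contributes negligibly to both sides. If $|b|\le1/\bar x$, the remaining contributions are also negligible. Otherwise Lemma 1(c) lets us replace both $H(b+uy)$ and $H(Z)$ by $(1+o(1))H(b)$, and $E\,y^{\top}H(b)y=\operatorname{tr}\{H(b)\Sigma\}$.

(b) We have $\nabla\Psi(b)=E[X;b^{\top}X>B]$ and $\Psi(b)=b^{\top}\nabla\Psi(b)-Bp(b)$. As in Russo and Van Roy (2014), we use the fact that the sampled slope and $\beta$ have the same posterior law. This gives
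$$r_n=E[\Psi(\beta)-m_n^{\top}\nabla\Psi(\beta)+Bp(\beta)\mid\mathcal F_n]=E[(\beta-m_n)^{\top}\nabla\Psi(\beta)\mid\mathcal F_n].$$
Now condition on $\sigma$ and apply Gaussian integration by parts (Stein's identity). □

For the lower bound, we show that a strategy with small regret cannot gather much more information than one that knows $\beta$.

**Lemma 4** *Let $\Sigma_n=\sigma^2(M_n+dK\sigma^2I)^{-1}$. Uniformly over strategies with $R_N\le L^3$, including those that are told $\sigma$,*
$$\frac12\sum_{n=1}^NE\operatorname{tr}\{H(\beta)\Sigma_n\}\ge(1-o(1))\Lambda_N.$$

*Proof* Let $\mathcal R$ be the expected total regret given $(\beta,\sigma)$. Fix $(\beta,\sigma)$ in the set
$$G=\{\mathcal R\le K,\ \sigma^2\le K,\ |\beta|\ge1/\bar x\}.$$

Selecting the unknown arm when $(1+1/K)\beta^{\top}X_j\le B$ costs at least $B/(K+1)$. The expected number of such selections is therefore at most $CK^2$. Splitting at $|X_j|=\bar x$, their expected contribution to $M_n$ is at most $CK^2\bar x^2I$. All other selections contribute at most $nJ((1+1/K)\beta)$ in expectation. By Lemma 1(b) and (c),
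$$E[M_n+dK\sigma^2I\mid\beta,\sigma]\preceq(1+o(1))nJ(\beta)+K^3I\preceq(1+o(1))\Big(n+\frac{K^4}{p(\beta)}\Big)J(\beta).$$

The map $W\mapsto\operatorname{tr}(HW^{-1})$ is convex and decreasing on positive definite matrices. With $N'=N/(2K^4)$, Jensen's inequality gives
$$\frac12\sum_{n=1}^NE[\operatorname{tr}\{H(\beta)\Sigma_n\}\mid\beta,\sigma]\ge(1-o(1))\,\sigma^2\kappa(\beta)\log\{1+N'p(\beta)\}.$$

It remains to integrate over $G$. The set $|\beta|<1/\bar x$ contributes negligibly to $\Lambda_{N'}$. Elsewhere $\kappa\log(1+N'p)\le CL^3$, and Markov's inequality gives $P(\mathcal R>K\text{ or }\sigma^2>K)\le CL^3/K$. By (2), the complement of $G$ contributes $o(1)$ to $\Lambda_{N'}$. Finally, $\Lambda_{N'}\sim\Lambda_N$ by Lemma 2. □

*Proof (of Theorem 1)* By Lemma 2, it suffices to consider strategies with $R_N\le L^3$. For the analysis only, introduce an extra observation of $\beta$ with independent $N(0,I/(dK))$ error.

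Given this observation, $\sigma$ and $\mathcal F_n$, the slope is normal with some mean $m_n'$ and covariance $\Sigma_n$. It is also conditionally independent of $(X_n,A_n)$. Hence
$$E[A_n(\beta^{\top}X_n-B)]=E[A_n(m_n'^{\top}X_n-B)]\le E\Psi(m_n').$$
It follows that $R_N\ge\sum_nE[\Psi(\beta)-\Psi(m_n')]$. Since $\operatorname{tr}\Sigma_n\le1/K$, Lemmas 3(a) and 4 complete the proof. □

For the upper bound we must control Thompson sampling before the posterior is concentrated. Put $\alpha=\max(1,1/\gamma)$ and
$$Q_n(x)=x^{\top}M_n^{-1}x,\qquad D_n=A_n\min\{1,Q_n(X_n)\},$$
$$q_n=E[p(\beta)\mid\mathcal F_n],\qquad \lambda_n=\log\frac{k_n+1}{q_n}.$$
For a Thompson selection, $q_n=E[A_n\mid\mathcal F_n]$. Also $\lambda_n\ge\log2$.

**Lemma 5** *For a Thompson selection, $r_n\le C(1+v_n)\sqrt{q_n}$ and*
$$r_n\le C(1+v_n)\,\lambda_n^\alpha\,E\Big[D_n+\frac{A_n}{k_n+1}\,\Big|\,\mathcal F_n\Big].$$

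*Proof* Condition on $\mathcal F_n$ and drop the subscript $n$, except on $m_n$. At covariate $x$, the selection probability and expected regret are
$$q(x)=P(\beta^{\top}x>B),\qquad r(x)=E[(\beta-m_n)^{\top}x;\ \beta^{\top}x>B].$$
Here $(\beta-m_n)^{\top}x=sZ$, where $s\le\sqrt{vQ(x)}$ and $Z$ has a Student density $f_\nu$ with $\nu>2$ degrees of freedom.

The function
$$\zeta(a)=E[Z;Z>a]=\frac{\nu+a^2}{\nu-1}f_\nu(a)$$
is even and decreases in $|a|$. For $a\ge1$ we have $-(\zeta(a)/a)'=f_\nu(a)+\zeta(a)/a^2\le4f_\nu(a)$, so $E[Z\mid Z>a]\le4a$. By monotonicity, $E[Z\mid Z>a]\le4\max(1,a)$ for all $a$.

Since $r(x)=s\zeta((B-m_n^{\top}x)/s)$, it follows that
$$r(-x)\le r(x)\le4q(x)\max(B,s)\qquad\text{when }m_n^{\top}x\ge0.$$
The law of $X$ is symmetric. Thus, for every symmetric set $S$,
$$E[r(X);X\in S]\le8E\big[A\max\{B,\sqrt{vQ(X)}\};\,X\in S\big].\tag{5}$$
As $Q(x)\le C|x|^2$, the first assertion follows from (5) and the Cauchy–Schwarz inequality. We also obtain
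$$E[r(X);Q(X)>1]\le C(1+v)E[(1+|X|)D].\tag{6}$$
If $k<11\lambda$, then (5) gives
$$E[r(X);Q(X)\le1]\le C(1+v)q\le C(1+v)\lambda q/(k+1).\tag{7}$$

Suppose instead that $k\ge11\lambda$. Let $q_\sigma$ and $r_\sigma$ be given by the formulas for $q$ and $r$, conditioned further on $\sigma$. Along a ray $x=u\omega$ with $|\omega|=1$, the function $q_\sigma(u\omega)=P(\beta^{\top}\omega>B/u\mid\sigma)$ increases from zero. Differentiating the normal distribution function gives
$$r_\sigma(u\omega)=\frac{\sigma^2}{B}\,Q(u\omega)\,u\,\frac{\partial}{\partial u}q_\sigma(u\omega).$$
The function $\psi(u)=(1+u^\gamma)\min\{1,Q(u\omega)\}$ is nondecreasing. By Lemma 1(d) and Fubini's theorem,
$$
\begin{aligned}
\int_{Q(u\omega)\le1}r_\sigma(u\omega)g_0(u)\,du
&\le C\sigma^2\int_0^\infty\psi(u)P(|X|>u)\,\frac{\partial}{\partial u}q_\sigma(u\omega)\,du\\
&\le C\sigma^2\int_0^\infty\psi(u)q_\sigma(u\omega)g_0(u)\,du.
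\end{aligned}
$$
By (3), $E[\sigma^2q_\sigma(x)]\le2vq(x)+ve^{-\lambda}$. Averaging over $\sigma$ and $\omega$ therefore yields
$$E[r(X);Q(X)\le1]\le CvE[(1+|X|^\gamma)D]+Cve^{-\lambda}.\tag{8}$$

Finally, split at $|X|^\gamma=C\lambda$ with $C$ large. Lemma 1(d) gives
$$E[(1+|X|+|X|^\gamma)D]\le C\lambda^\alpha E[D]+Ce^{-\lambda}.$$
Since $e^{-\lambda}=q/(k+1)$, the second assertion follows from (6)–(8). □

**Lemma 6** *The expected regret of Thompson sampling at times $n\le N$ with $n<T$ is $o(L)$.*

*Proof* All sums in this proof run over these times. Put $k^*=\sum A_n$ and $X^*=\max_{n\le N}|X_n|$. Each moment of $X^*$ is bounded by a power of $L$.

We use the standard determinant argument (Abbasi-Yadkori et al. 2011). Since $\det M_{n+1}=\{1+A_nQ_n(X_n)\}\det M_n$ and $\min(1,u)\le2\log(1+u)$,
$$\sum D_n\le C\log\{2+k^*(X^*)^2\}.\tag{9}$$
As $A_nQ_n(X_n)\le C\{1+(X^*)^2\}D_n$, it follows that $E\sum A_nQ_n(X_n)\le L^C$.

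We first bound $k^*$. By Lemma 1(b),
$$E[A_nQ_n(X_n)\mid\mathcal F_n]=E[\operatorname{tr}\{J(\beta)M_n^{-1}\}\mid\mathcal F_n]\ge\frac{q_n-1/N}{CL}\operatorname{tr}M_n^{-1}.$$
So the expected number of selections of the unknown arm with $\operatorname{tr}M_n^{-1}>K^{-2}$ is at most $K^2L^C$. If $n<T$, $k_n\ge K$ and $v_n\le K$, this trace inequality holds by the definition of $T$. The martingale $v_n$ ever exceeds $K$ with probability at most $C/K$. Hence
$$P(k^*>2K^3)\le L^C/K.\tag{10}$$

By Lemma 5, the times with $q_n<N^{-4}$ contribute $o(1)$ to the regret. Consider a time with $q_n\ge N^{-4}$. We have $E(\sigma^{-2}\mid\mathcal F_n)\le\mu_0/\{(\mu_0-1)v_n\}$. By Markov's inequality, each of the events $p(\beta)\le4q_n$ and $\sigma^2\ge v_n/C$ has posterior probability at least $3/4$. On the first event, $\log(1/q_n)\le C\min\{\ell(\beta),L\}$. Therefore
$$(1+v_n)\log^\alpha(1/q_n)\le CE[W\mid\mathcal F_n],\qquad W=(1+\sigma^2)\min\{\ell(\beta),L\}^\alpha.$$

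Also $\lambda_n\le C\log(k_n+2)\log(1/q_n)$, and $(X_n,A_n)$ is independent of $W$ given $\mathcal F_n$. By Lemma 5, the total regret is at most $o(1)+CE[WU]$, where
$$U=\sum\log^\alpha(k_n+2)\Big(D_n+\frac{A_n}{k_n+1}\Big).$$
By (9), $U\le C\log^{\alpha+1}\{2+k^*+k^*(X^*)^2\}$. By (10), $U\le C(\log K)^{\alpha+1}$ outside an event of probability at most $L^C/K$. That event contributes $o(1)$ by (2).

Both $w$ and the prior density of $\beta$ are bounded, so
$$E[W]\le C+C\int_{|b|\le1}\min\{\ell(b),L\}^\alpha\,db\le CL^{(1-d/\gamma)^+}\log L.$$
Since $\log K=(\log L)^2$, the total regret is $o(L)$. □

**Lemma 7** *Under either $\tau_N$ or Thompson sampling,*
$$\frac12E\sum_{T\le n\le N}\sigma^2\operatorname{tr}\{H(\beta)M_n^{-1}\}\le(1+o(1))\Lambda_N.$$

*Proof* Each term is at most $C\sigma^2$. By (3) at time $T$, the event $\{T\le N,\ \sigma^2>2v_T\}$ has negligible probability and makes a negligible contribution. On the event $G=\{T\le N,\ \sigma^2\le2v_T\}$ we have
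$$\sigma^2\operatorname{tr}M_n^{-1}\le2/K\qquad(n\ge T).\tag{11}$$
The terms are bounded on $G$, so we may discard further events of negligible probability.

By (11) and the normal posterior, $P(T\le n,\ |\beta-m_n|>K^{-1/4})$ is negligible. The same holds with $\beta$ replaced by a posterior draw. We may thus assume that, for $T\le n\le N$, the slope used by the strategy is within $2K^{-1/4}$ of $\beta$ and $|X_n|\le\bar x$. At these times the unknown arm is selected whenever $b'^{\top}X_n>B$, where $b'=(1-K^{-1/5})\beta$.

Condition on $\beta$ and write $p=p(\beta)$. Consider a fixed block of $j$ consecutive times in $[1,N]$ with $jp\ge K^{1/2}$. If such a block exists, then $p\ge1/N$, so $\ell(\beta)\le CL$ and $|\beta|\ge1/\bar x$. Over this block, each entry of
$$\sum_iX_iX_i^{\top}\mathbf 1\{b'^{\top}X_i>B,\ |X_i|\le\bar x\}$$
is a sum of independent terms that are bounded by $\bar x^2$ and have second moment at most $\bar x^4p$. By Bernstein's inequality, it differs from its mean by more than $K^{-1/8}jp$ with probability at most $2\exp\{-K^{1/4}/(C\bar x^4)\}$.

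Take a union bound over entries and blocks, and apply Lemma 1(b) and (c). Outside an event of negligible probability,
$$M_{T+j}\succeq(1-o(1))\,jJ(\beta)\qquad\text{whenever } jp\ge K^{1/2}\text{ and }T+j\le N.$$
With the factor $\frac12$, these times contribute at most
$$(1+o(1))\,\sigma^2\kappa(\beta)\sum_{K^{1/2}/p\le j\le N}\frac1j\le(1+o(1))\,\sigma^2\kappa(\beta)\log(1+Np).$$

There are at most $\min(N,2K^{1/2}/p)$ other times, and by (11) each contributes at most $\|H(\beta)\|/K$. Their total is negligible if $|\beta|<1/\bar x$. Otherwise it is at most $L^CK^{-1/2}$, by Lemma 1(b). Taking expectations proves the lemma. □

*Proof (of Theorem 2)* Under $\tau_N$, the regret before $T$ is $o(\Lambda_N)$ by Lemmas 2 and 6. At a time $n\ge T$, the expected regret given $\mathcal F_n$ and $\sigma$ is
$$E[\Psi(\beta)\mid\mathcal F_n,\sigma]-\Psi(m_n)\le C\sigma^2.$$
The event $\sigma^2>2v_T$ contributes negligibly, by (3). On its complement, (11) allows us to apply Lemma 3(a). Lemma 7 then gives $R_N(\tau_N)\le(1+o(1))\Lambda_N$, and Theorem 1 gives the matching lower bound.

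For Thompson sampling, Lemmas 3(b), 6 and 7 give $R_N\le(2+o(1))\Lambda_N$. In particular, $R_N\le L^3$ for large $N$. Since $\sigma^2M_n^{-1}\succeq\Sigma_n$, Lemmas 3(b) and 4 give the reverse inequality. □

*Proof (of Theorem 3)* If $m=0$, the myopic strategy never selects the unknown arm, and its regret is $NE\Psi(\beta)$ with $E\Psi(\beta)>0$.

Suppose that $m\ne0$. When $m^{\top}X_1>B$, the unknown arm is selected and
$$m_2=m+\xi M^{-1}X_1,$$
where $\xi$ is $N(0,\sigma^2/\{1+Q_1(X_1)\})$ given $(X_1,\sigma)$. Put $\xi_0=m^{\top}Mm/(4B)$, and let $G$ be the event
$$1\le\sigma\le2,\qquad -2\xi_0\le\xi\le-\xi_0,\qquad X_1\in\{M(u-m)/\xi:\ |u|\le\eta_N/2\}.$$
On $G$ we have $m^{\top}X_1\ge2B-o(1)>B$ and $|m_2|\le\eta_N/2$. The corresponding values of $(\sigma,\xi,X_1)$ lie in a fixed compact set on which their joint density is bounded below. They have volume at least $\eta_N^d/C$. Hence $P(G)\ge\eta_N^d/C$.

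On $G$, Lemma 1(a) gives $p(m_2)\le1/N$ for large $N$. So for each $2\le n\le N$, the conditional probability that the unknown arm is not selected at times $2,\ldots,n-1$ is at least $(1-1/N)^N\ge1/4$. In that case the posterior is unchanged, and the conditional regret at time $n$ is
$$E[\Psi(\beta)\mid\mathcal F_2,\sigma]-\Psi(m_2).$$
This is at least $1/C$ for large $N$, because on $G$ we have $\sigma^2M_2^{-1}\succeq I/C$ and $m_2\to0$ uniformly. Summing over $n$ gives regret at least $N\eta_N^d/C$, as required. □
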